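\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corol}{Corollary}

\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\Rs}{R_{\mathrm{sum}}}

\begin{document}

\title{Gaussian Relay Channel with Private Messages and an Informed Source:
Capacity Region in the Limit of a Strong Relay and Stronger Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian State-Dependent Relay Channel with Private Messages (SD-RCPM) in which the relay and the destination see the same additive interference and independent noises, and only the source knows the interference. We ask how fast the uninformed relay can send its own message, and what this costs the source. For non-causal Channel State Information (CSI), we determine the exact three-dimensional capacity region in the limit where the relay power and the ratio of interference power to relay power both tend to infinity. The source power $P_1$ and the noise powers $N_2,N_3$ are arbitrary and fixed. In this limit, the largest private rate of the relay is $\frac12\log(1+P_1/N_2+P_1/N_3)$. This is the capacity of the cut around the source, which the relay's message does not cross. The relay keeps a positive rate even when the source-relay link is fully loaded. Achievability uses a recursive modulo-lattice relay whose delay the destination can undo. The converse uses a volume-preservation argument and a new Gaussian extremal inequality. With causal CSI, the total rate into the destination in the same limit is at most the capacity of the direct link.
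\end{abstract}

\section{Introduction}
In the Relay Channel with Private Messages (RCPM) \cite{TannNos07}, the relay of the classical Relay Channel (RC) \cite{CoveElg79} has traffic of its own. Besides assisting a source-destination message of rate $R_{13}$, it receives a message of rate $R_{12}$ from the source and sends one of rate $R_{23}$ to the destination. Shen, Farsani and Yu \cite{ShenFarYu} found the capacity region of the Gaussian RCPM to within a constant gap.

Akhbari, Mirmohseni and Aref \cite{AkhbMirAre10} introduced the State-Dependent RCPM (SD-RCPM) and gave Compress-and-Forward (CF) inner bounds for causal and non-causal Channel State Information (CSI). In their Gaussian example, one interference of power $Q$ is added at both receivers and is known only to the source. They account for the relay's private message by assigning it a fraction of the relay power $P_2$. When $Q$ is much larger than $P_2$, however, the relay cannot overpower the interference and has no CSI to precode against it. Its message then gets through only with the source's help. How large can $R_{23}$ be, and how much of $R_{12}$ and $R_{13}$ must be given up for it?

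Two lines of work are closest to this question. Write $C(x)=\frac12\log(1+x)$, and let $P_1$ be the source power and $N_2,N_3$ the noise powers at the relay and the destination. If the relay ignores its observation, the channel is a multiple access channel with one informed encoder \cite{PhilZamEreKhi,YangLiaShaPoo}, whose sum rate in strong interference is at most $C(P_1/N_3)$. Wang \cite{Wang} obtained constant-gap results for a related channel with cooperating encoders. If there are no private messages, the channel is the RC with an informed source studied by Zaidi, Shamai, Piantanida and Vandendorpe \cite{ZaidShaPiaVan}. Their input description scheme works for every $Q$, and its rate tends to $C(P_1/N_2)$ as $P_2\to\infty$. Both values are below the broadcast cut $C(P_1/N_2+P_1/N_3)$.

In this paper, we determine the limit of the non-causal capacity region as $P_2\to\infty$ and $Q/P_2\to\infty$, for all fixed $P_1,N_2,N_3$. The limit follows from inner and outer bounds that hold at finite $P_2$ and $Q$. When $R_{12}=0$, the limiting region is
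\[
R_{13}+R_{23}\le C(P_1/N_2+P_1/N_3).
\]
Thus overhearing the source raises the relay's \emph{own} rate, and each bit of that rate costs one bit of $R_{13}$. When $R_{12}>0$, the two messages to the destination are no longer interchangeable. In particular, at $R_{12}=C(P_1/N_2)$ the rate $R_{13}$ must vanish, while $R_{23}$ can take an explicit positive value. We also show that, in the same limit, neither the CF region of \cite{AkhbMirAre10} nor any code with causal CSI gives $R_{13}+R_{23}>C(P_1/N_3)$.

The source code is a two-layer lattice form \cite{ErezShaZam} of Dirty Paper Coding (DPC) \cite{Cost83}. The observation that an uninformed user can share the resulting modulo channel is from \cite{PhilZamEreKhi}. Modulo operations have been used for analog transmission and for relaying in \cite{KochZam,KhorSko,SongDev}. Our addition is a recursion at the relay, matched by backward precoding at the source, that combines the two observations coherently despite the relay's delay. The converse uses an auxiliary variable of the type in \cite{GelfPin80,Stei05}. We evaluate it through an extremal inequality, which we prove by the doubling method of Geng and Nair \cite{GengNai}.

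Section~\ref{sec:def} gives the model and the lattice tools. Sections~\ref{sec:nc} and~\ref{sec:c} treat non-causal and causal CSI, respectively, and Section~\ref{sec:ex} gives a numerical example.

\section{Preliminaries and Definitions}\label{sec:def}
Logarithms are to base two, $X_i^j=(X_i,\ldots,X_j)$, $X^j=X_1^j$, $\bar\gamma=1-\gamma$, and $x^+=\max\{x,0\}$. At time $j$, the relay and the destination receive
\[
Y_{2j}=X_{1j}+S_j+Z_{2j},\qquad Y_{3j}=X_{1j}+X_{2j}+S_j+Z_{3j}.
\]
The sequences $S$, $Z_2$, $Z_3$ are independent and i.i.d.\ zero-mean Gaussian, with positive variances $Q$, $N_2$, $N_3$. The inputs satisfy $\sum_{j=1}^n\Ex X_{kj}^2\le nP_k$, where $P_k>0$, for $k=1,2$.

The messages $W=(W_{12},W_{23},W_{13})$ are independent and uniform. The input $X_{1j}$ is a function of $(W_{12},W_{13},S^n)$ for non-causal CSI, and of $(W_{12},W_{13},S^j)$ for causal CSI. The input $X_{2j}$ is a function of $(W_{23},Y_2^{j-1})$. The relay estimates $W_{12}$ from $Y_2^n$, and the destination estimates $(W_{23},W_{13})$ from $Y_3^n$. The non-causal capacity region $\Cc(P_2,Q)$ is the closure of the set of tuples $(R_{12},R_{23},R_{13})$ achievable with vanishing average error probability. We write $\Rs=R_{12}+R_{23}+R_{13}$ and
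\[
\theta=\frac{N_2}{N_2+N_3},\qquad N=\frac{N_2N_3}{N_2+N_3},\qquad
\delta=\frac12\log\frac{(\sqrt Q+\sqrt{P_1}+\sqrt{P_2})^2+N_2+N_3}{Q}.
\]
The broadcast cut is then $C(P_1/N)$. By the maximum entropy bound, every code satisfies
\begin{equation}\label{eq:maxent}
h(Y_k^n)\le h(S^n)+n\delta,\qquad k=2,3 .
\end{equation}
Define $V=X_1+S$, $Z=(1-\theta)Z_2+\theta Z_3$, $G=Z_2-Z_3$ and $Y=V+Z$. Then $Z\sim\Nc(0,N)$ is independent of $G$, and
\begin{equation}\label{eq:split}
Y_2=Y+\theta G,\qquad Y_3=Y-(1-\theta)G+X_2 .
\end{equation}

We use lattices that are simultaneously good for covering and for Gaussian noise. By \cite{ErezLitZam}, there is a sequence of lattices $\Lambda\subset\mathbb R^n$ whose Voronoi cells $\Omega$ have the following properties: $\Omega$ lies in the ball of radius $\sqrt n$; its volume is $(2\pi e)^{n/2}2^{-o(n)}$; and for each $\tau<1$, an $\Nc(0,\tau I)$ vector falls outside $\Omega$ with exponentially small probability. Reduction modulo $a\Lambda$ maps into $a\Omega$ and never increases the norm. The next lemma is a standard consequence; see \cite{ErezZam}.

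\begin{lemma}\label{lem:lattice}
a) Let $\vb T$ be the sum of a fixed number of independent vectors, the $k$th of which is uniform on $a_k\Omega$ or is $\Nc(0,a_k^2I)$. If $v>\sum_k a_k^2$, then with probability tending to one $\vb T\in\sqrt v\,\Omega$, and hence $\|\vb T\|^2\le nv$.

b) If $\vb T$ is uniform on $a\Omega$, then $\Pr\{\|\vb T\|^2\le nv\}\le (v/a^2)^{n/2}2^{o(n)}$.
\end{lemma}
\begin{IEEEproof}
The uniform density on $a\Omega$ is at most $2^{o(n)}$ times the $\Nc(0,a^2I)$ density. Convolving these bounds gives a). Part b) follows by comparing the volumes of the ball and the cell.
\end{IEEEproof}

\section{Gaussian SD-RCPM with Non-Causal CSI}\label{sec:nc}
For a power split $\gamma\in(0,1]$ and a DPC coefficient $\alpha\in(0,1]$, let
\begin{equation}\label{eq:r}
\sigma^2=\frac{\gamma P_1}{\alpha^2},\qquad
r(t)=\frac12\log\frac{\sigma^2}{(1-\alpha)^2\sigma^2+\bar\gamma P_1+t}.
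\end{equation}
Let $\Pc_{\gamma,\alpha}(t_2,t)$ be the set of nonnegative tuples satisfying
\begin{align*}
R_{12}&\le r(t_2),\\
R_{13}&\le C(\bar\gamma P_1/t),\\
R_{12}+R_{23}+R_{13}&\le r(t)+C(\bar\gamma P_1/t),
\end{align*}
and let $\Rc^*$ be the closure of $\bigcup_{\gamma,\alpha}\Pc_{\gamma,\alpha}(N_2,N)$.

\begin{theorem}\label{th:nc}
Fix $P_1,N_2,N_3>0$. For the Gaussian SD-RCPM with non-causal CSI only at the source, the following hold.
\begin{enumerate}
\item Let $\tilde N_2=N_2+\sigma^2N_2/P_2$ and $\tilde N=N+\sigma^2N_3/P_2$. If $r(\tilde N_2)>0$ and $r(\tilde N)>0$, then $\Pc_{\gamma,\alpha}(\tilde N_2,\tilde N)\subseteq\Cc(P_2,Q)$ for every $Q$.
\item If $(R_{12},R_{23},R_{13})\in\Cc(P_2,Q)$, then $\big((R_{12}-\delta)^+,(R_{23}-\delta)^+,(R_{13}-\delta)^+\big)\in\Rc^*$. Moreover, $\Rs\le C(P_1/N)+\delta$.
\item If $P_2\to\infty$ and $Q/P_2\to\infty$, then $\Cc(P_2,Q)\to\Rc^*$ in Hausdorff distance.
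\end{enumerate}
\end{theorem}

\begin{remark}\label{mk:triangle}
The quantity $2^{-2r(t)}$ is quadratic in $\alpha$, with its minimum at Costa's coefficient $\alpha_t=\gamma P_1/(P_1+t)$. This gives
\begin{equation}\label{eq:costa}
r(t)+C(\bar\gamma P_1/t)\le C(P_1/t),
\end{equation}
with equality exactly when $\alpha=\alpha_t$. Let $\Tc$ be the triangle of nonnegative tuples with $R_{12}=0$ and $R_{13}+R_{23}\le C(P_1/N)$. For $\alpha=\alpha_{N_2}$ we have $r(N)>r(N_2)>0$, so letting $\gamma\to0$ shows that $\Tc\subseteq\Rc^*$. On the other hand, if $r(N_2)\le0$, then $\Pc_{\gamma,\alpha}(N_2,N)\subseteq\Tc$ by \eqref{eq:costa}. Hence pairs with $r(N_2)>0$ suffice in the definition of $\Rc^*$.
\end{remark}

\subsection{Proof of Part 1}
We send $B$ message triples in $B+1$ blocks of length $n$, and let $B\to\infty$ after $n\to\infty$. Bold letters denote blocks. Set
\[
\Lambda_1=\sigma\Lambda,\qquad \Lambda_2=\sqrt{\bar\gamma P_1}\,\Lambda,\qquad
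g=\frac{\sqrt{P_2}}{\sigma},\qquad \beta=\frac{\bar\gamma P_1}{\bar\gamma P_1+\tilde N}.
\]
If $\gamma=1$, take $R_{13}=0$ and $\vb D_i=0$ below, and omit every step involving $\Lambda_2$.

\textit{Random Coding:}
For each $i\le B$, draw codewords $\vb a_i(w_{12})$ and $\vb c_i(w_{23})$ uniformly from the cell of $\Lambda_1$, and codewords $\vb b_i(w_{13})$ uniformly from the cell of $\Lambda_2$. All draws are independent. We write $\vb a_i,\vb b_i,\vb c_i$ for the codewords of the $i$th transmitted triple.

\textit{Encoding:}

1) The source computes its inputs backwards before transmission starts. It sets $\vb X_{1,B+1}=0$. With $\vb V_i=\vb X_{1,i}+\vb S_i$, it then computes, for $i=B,\ldots,1$,
\begin{align*}
\vb E_i&=[\vb S_i-\vb V_{i+1}/g-\vb a_i]\bmod\Lambda_1,\\
\vb D_i&=[\vb b_i-\beta(1-\alpha)\vb E_i]\bmod\Lambda_2,\\
\vb X_{1,i}&=-\alpha\vb E_i+\vb D_i .
\end{align*}
It follows that
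\begin{equation}\label{eq:source}
\vb V_i-\vb V_{i+1}/g\equiv \vb a_i+(1-\alpha)\vb E_i+\vb D_i\pmod{\Lambda_1}.
\end{equation}
The vector $\vb V_{i+1}$ does not depend on the codebooks of block $i$. Therefore $\vb E_i$ and $\vb D_i$ are uniform on their cells, and are independent of each other and of all the noises. In particular, $\Ex\|\vb X_{1,i}\|^2\le n(\alpha^2\sigma^2+\bar\gamma P_1)=nP_1$.

2) The relay sends $\vb X_{2,1}=0$ and then
\begin{equation}\label{eq:relay}
\vb X_{2,i+1}=g\Big(\big[\theta\vb X_{2,i}-(1-\theta)\vb Y_{2,i}-\vb c_i\big]\bmod\Lambda_1\Big).
\end{equation}
This rule is strictly causal, and $\|\vb X_{2,i+1}\|^2\le ng^2\sigma^2=nP_2$ always holds.

\textit{Decoding (at the end of block $i+1$):}
Fix a small $\eta>0$. Below, $\eta'$ denotes quantities that vanish as $n\to\infty$ and then $\eta\to0$.

1) The relay forms $\tilde{\vb Y}_2=\vb Y_{2,i}-\vb Y_{2,i+1}/g$. By \eqref{eq:source},
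\[
\tilde{\vb Y}_2\equiv\vb a_i+(1-\alpha)\vb E_i+\vb D_i+(\vb Z_{2,i}-\vb Z_{2,i+1}/g)\pmod{\Lambda_1},
\]
where the last term is $\Nc(0,\tilde N_2I)$. It looks for the unique $w_{12}$ such that
\[
\big\|[\tilde{\vb Y}_2-\vb a_i(w_{12})]\bmod\Lambda_1\big\|^2\le n\big(\sigma^22^{-2r(\tilde N_2)}+\eta\big).
\]
The true message passes with probability tending to one, by Lemma~\ref{lem:lattice}a. For any other message the tested vector is uniform on the cell, so it passes with probability at most $2^{-n(r(\tilde N_2)-\eta')}$. Thus $R_{12}<r(\tilde N_2)$ suffices.

2) The destination forms $\tilde{\vb Y}_3=\theta\vb Y_{3,i}-\vb Y_{3,i+1}/g$. By \eqref{eq:relay}, the relay's contribution to this vector is
\[
\theta\vb X_{2,i}-\vb X_{2,i+1}/g\equiv(1-\theta)\vb Y_{2,i}+\vb c_i\pmod{\Lambda_1}.
\]
So the relay's observation of block $i$ is added to the direct signal of the \emph{same} block, with the maximal-ratio weights $1-\theta$ and $\theta$. Using \eqref{eq:source}, we obtain
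\[
\tilde{\vb Y}_3\equiv\vb a_i+\vb c_i+\vb T\pmod{\Lambda_1},\qquad
\vb T=(1-\alpha)\vb E_i+\vb D_i+\tilde{\vb Z},
\]
where $\tilde{\vb Z}=\vb Z_i-\vb Z_{3,i+1}/g\sim\Nc(0,\tilde NI)$. The destination looks for the unique triple $(w_{12},w_{23},w_{13})$ for which $\hat{\vb T}=[\tilde{\vb Y}_3-\vb a_i(w_{12})-\vb c_i(w_{23})]\bmod\Lambda_1$ satisfies
\begin{equation}\label{eq:tests}
\|\hat{\vb T}\|^2\le n\big(\sigma^22^{-2r(\tilde N)}+\eta\big),\qquad
\big\|[\beta\hat{\vb T}-\vb b_i(w_{13})]\bmod\Lambda_2\big\|^2\le n(\beta\tilde N+\eta).
\end{equation}

Consider the true triple. Since $r(\tilde N)>0$, Lemma~\ref{lem:lattice}a shows that, with probability tending to one, $\hat{\vb T}=\vb T$ and the first test is passed. Also
\[
\beta\vb T-\vb b_i\equiv-(1-\beta)\vb D_i+\beta\tilde{\vb Z}\pmod{\Lambda_2},
\]
and $(1-\beta)^2\bar\gamma P_1+\beta^2\tilde N=\beta\tilde N$. The same lemma therefore covers the second test.

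If only $w_{13}$ is wrong, then $\vb b_i(w_{13})$ is independent of $\hat{\vb T}$. The second test is then passed with probability at most $2^{-n(C(\bar\gamma P_1/\tilde N)-\eta')}$. If $(w_{12},w_{23})$ is wrong, an unused codeword makes $\hat{\vb T}$ uniform on its cell and independent of $\vb b_i(w_{13})$, whether or not $w_{13}$ is correct. The two vectors in \eqref{eq:tests} are then independent and uniform, so both tests are passed with probability at most $2^{-n(r(\tilde N)+C(\bar\gamma P_1/\tilde N)-\eta')}$. By the union bound, it suffices that
\[
R_{13}<C(\bar\gamma P_1/\tilde N),\qquad \Rs<r(\tilde N)+C(\bar\gamma P_1/\tilde N).
\]

To fix the codebooks, run the construction with $P_1'<P_1$ in place of $P_1$. By Markov's inequality, the codebooks meet the constraint $P_1$ with probability at least $1-P_1'/P_1$. The mean error probability tends to zero, so some of these codebooks have vanishing error probability. Letting $P_1'\to P_1$ and taking closures proves Part 1. \hfill$\blacksquare$

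\subsection{Proof of Parts 2 and 3}
We need the following extremal inequality, which is proved in the next subsection.

\begin{lemma}\label{lem:ext}
Let $(U,S,V)$ be random variables, with $S,V$ real, $\Ex S^2\le Q$, $\Ex(V-S)^2\le P_1$ and $h(S|U)>-\infty$. Let $Y=V+Z$ and $Y'=Y+Z'$, where $Z,Z'$ are zero-mean Gaussian with positive variances, independent of each other and of $(U,S,V)$. Then there is a zero-mean jointly Gaussian pair $(S_*,V_*)$ that obeys the same two moment bounds and whose outputs $Y_*,Y'_*$ satisfy, simultaneously,
\[
h(S|U)-h(Y'|U)\le h(S_*)-h(Y'_*),\qquad
h(Y|S,U)\le h(Y_*|S_*),\qquad
h(S|Y,U)\le h(S_*|Y_*).
\]
\end{lemma}

Take a sequence of codes with vanishing error probability, and let $\epsilon_n\to0$ bound all the Fano terms. Put $W_1=(W_{12},W_{13})$ and $U_j=(W_{12},Y_2^{j-1},S_{j+1}^n)$. Note that $G^n$ is independent of $(W,S^n,Y^n)$.

1) By Fano's inequality and \eqref{eq:maxent},
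\[
n(R_{12}-\delta-\epsilon_n)\le h(S^n|W_{12})-h(Y_2^n|W_{12})=\sum_j\big[h(S_j|U_j)-h(Y_{2j}|U_j)\big].
\]
The equality follows by telescoping the finite quantities $h(Y_2^j,S_{j+1}^n|W_{12})$.

2) By \eqref{eq:split}, $Y_3^n$ is a function of $(Y^n,G^n,W_{23})$. Hence
\begin{align*}
n(R_{13}-\epsilon_n)&\le I(W_{13};Y^n|W_{12},S^n)\\
&=\sum_j\big[h(Y_j|Y^{j-1},G^{j-1},W_{12},S^n)-h(Z)\big]
\le\sum_j\big[h(Y_j|S_j,U_j)-h(Z)\big].
\end{align*}

3) A receiver that has $(Y_3^n,G^n)$ can decode all three messages. It first decodes $(W_{23},W_{13})$, then recovers $Y_{2j}=Y_{3j}+G_j-X_{2j}$ recursively, and finally applies the relay's decoder. Thus
\[
n(\Rs-\epsilon_n)\le h(Y_3^n)-h(Y_3^n|W,G^n).
\]
Given $(W,G^n)$, \eqref{eq:split} has the form $Y_{3j}=Y_j+f_j(Y^{j-1})$. Such a map is a bijection of $\mathbb R^n$, and it preserves Lebesgue measure by Fubini's theorem. Therefore, whatever the relay does,
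\[
h(Y_3^n|W,G^n)=h(Y^n|W_1)=h(S^n)+nh(Z)-h(S^n|Y^n,W_1).
\]
Together with \eqref{eq:maxent}, this gives
\[
n(\Rs-\delta-\epsilon_n)\le\sum_j\big[h(S_j|S_{j+1}^n,Y^n,G^n,W_1)-h(Z)\big]
\le\sum_j\big[h(S_j|Y_j,U_j)-h(Z)\big].
\]

Let $J$ be an independent uniform time index. The noises $(Z_J,G_J)$ are independent of $(J,U_J,S_J,V_J)$, so Lemma~\ref{lem:ext} applies with $U=(J,U_J)$ and $Z'=\theta G_J$. Write the resulting pair as $V_*=(1-\alpha)S_*+D$, with $D$ independent of $S_*$. For now, let $\sigma^2>0$ and $\bar\gamma P_1$ denote the variances of $S_*$ and $D$, so that $\alpha^2\sigma^2+\bar\gamma P_1\le P_1$. With $r$ given by the second formula in \eqref{eq:r}, the three bounds become
\begin{equation}\label{eq:outer}
R_{12}\le r(N_2)+\delta+\epsilon_n,\qquad
R_{13}\le C(\bar\gamma P_1/N)+\epsilon_n,\qquad
\Rs\le r(N)+C(\bar\gamma P_1/N)+\delta+\epsilon_n .
\end{equation}
Since $h(S_*|Y_*)\le h(S_*-Y_*)$, we also have $\Rs\le C(P_1/N)+\delta+\epsilon_n$.

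Subtract $\delta+\epsilon_n$ from each rate and take positive parts. The new rates sum to at most $(\Rs-\delta-\epsilon_n)^+$. If $r(N_2)\le0$, the new tuple lies in $\Tc\subseteq\Rc^*$. Otherwise $|1-\alpha|<1$. In that case replace $\alpha$ by $1-|1-\alpha|\in(0,1]$, which keeps $r$ and does not increase $\alpha^2$. Then $\gamma\in(0,1]$, and raising $\sigma^2$ to $\gamma P_1/\alpha^2$ can only increase $r$. By \eqref{eq:outer}, the new tuple lies in $\Pc_{\gamma,\alpha}(N_2,N)$. Since $\Rc^*$ is closed, Part 2 follows.

In the limit of Part 3 we have $\delta\to0$, so Part 2 gives one direction. For the other, $\Rc^*$ is compact. By Remark~\ref{mk:triangle}, for each $\eta>0$ it has a finite $\eta$-net drawn from sets $\Pc_{\gamma,\alpha}(N_2,N)$ with $r(N)>r(N_2)>0$. For these finitely many pairs $(\gamma,\alpha)$, we have $(\tilde N_2,\tilde N)\to(N_2,N)$ as $P_2\to\infty$. By Part 1, every point of the net is eventually within $\eta$ of $\Cc(P_2,Q)$. \hfill$\blacksquare$

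\subsection{Proof of Lemma~\ref{lem:ext}}
Fix $\varepsilon>0$ and let $\hat S=S+Z_0$, with $Z_0\sim\Nc(0,\varepsilon)$ independent of everything else. For a triple $(U,S,V)$, define
\[
F_1=h(\hat S|U)-h(Y'|U),\qquad F_2=h(Y|\hat S,U),\qquad F_3=h(\hat S|Y,U).
\]
These are at least the three left-hand sides in the lemma. Call a triple \emph{feasible} if it obeys the two moment bounds and each of its $F_k$ is at least the corresponding value for the given triple.

1) \textit{Some feasible triple with finite $U$ maximizes $F_2+F_3$.}
Consider a law $\mu$ of $(S,V)$ with $m(\mu)=\Ex(S^2+V^2)<\infty$, and take $U$ constant. Each $F_k(\mu)$ is a linear combination of entropies of variables containing nondegenerate independent Gaussian noise. Hence $|F_k(\mu)|\le c\,(1+\log(1+m(\mu)))$, where $c$ depends only on the noise variances. Such entropies are also continuous along weakly convergent sequences with bounded $m$, as in \cite{GengNai}. Indeed, the densities are uniformly bounded and converge pointwise, and the moment bound makes the tail contributions uniformly small.

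For a general triple, the vector $(F_1,F_2,F_3,\Ex S^2,\Ex(V-S)^2)$ is an average over the conditional laws given $U$. By Carath\'eodory's theorem, six values of $U$ suffice to reproduce it. Take a maximizing sequence of such triples, with convergent weights $p_u$ and conditional laws $\mu_u$. We have $m(\mu_u)=O(1/p_u)$. Components with $p_u\to0$ therefore contribute nothing to any $F_k$ in the limit. The other components have bounded moments and converge weakly along a subsequence. Their $F_k$ converge, and second moments are lower semicontinuous. The limiting mixture is thus a feasible maximizer.

2) \textit{Doubling.}
Take two independent copies of this maximizer, with their noises, and label them $a$ and $b$. For each real variable $T$, let $T_\pm=(T^a\pm T^b)/\sqrt2$. The rotated noises are again independent and have the original variances. All entropies and mutual informations in this step are conditioned on $\bar U=(U^a,U^b)$. Rotation preserves joint entropies, so
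\begin{align*}
2F_1&=\big[h(\hat S_+|\hat S_-)-h(Y'_+|\hat S_-)\big]+\big[h(\hat S_-|Y'_+)-h(Y'_-|Y'_+)\big],\\
2F_2&=h(Y_+|\hat S_+,\hat S_-)+h(Y_-|\hat S_-,\hat S_+,Y_+)\\
&\le h(Y_+|\hat S_+,\hat S_-)+h(Y_-|\hat S_-,Y'_+)-I(Y_+;Y_-|\hat S_-,Y'_+),\\
2F_3&=h(\hat S_+|Y_+,Y_-,\hat S_-)+h(\hat S_-|Y_-,Y_+)\\
&\le h(\hat S_+|Y_+,\hat S_-)+h(\hat S_-|Y_-,Y'_+)-I(Y_+;\hat S_-|Y_-,Y'_+).
\end{align*}
In each inequality we dropped one conditioning variable, and used that $Y'_+$ is $Y_+$ plus independent noise.

Form a new triple by choosing either $((\bar U,\hat S_-),S_+,V_+)$ or $((\bar U,Y'_+),S_-,V_-)$ with a fair coin, and include the coin in the auxiliary variable. In each case the noises of the chosen sign are independent of the chosen triple. The new triple has the same second moments and the same $F_1$ as the maximizer. Its $F_2$ and $F_3$ are larger by at least half of the respective mutual informations above. It is therefore feasible, and maximality forces
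\begin{equation}\label{eq:slack}
I(Y_+;Y_-|\hat S_-,Y'_+)=I(Y_+;\hat S_-|Y_-,Y'_+)=0 .
\end{equation}

3) \textit{The output of the maximizer is conditionally Gaussian.}
Fix a value of $\bar U$ that has positive probability. The vector $(Y_+,Y'_+,Y_-,\hat S_-)$ then has a continuous, strictly positive density. For such densities, $A\perp B\,|\,(B',B'')$ and $A\perp B'\,|\,(B,B'')$ together imply $A\perp(B,B')\,|\,B''$; this is the intersection property \cite{Laur96}. Thus \eqref{eq:slack} gives $Y_-\perp Y_+\,|\,Y'_+$. By construction, $Y_-\perp Y'_+\,|\,Y_+$. A second use of the property shows that $Y_-$ and $Y_+$ are independent.

The Kac--Bernstein theorem \cite{Kac39} states that two independent variables whose sum and difference are independent are Gaussian with equal variances. Applied to every value of $(U^a,U^b)$, it shows that $Y$ given $U=u$ is Gaussian, with a variance that does not depend on $u$. The same is then true of $Y'$.

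4) \textit{Removing the auxiliary variable.}
Let $(S_*,V_*)$ be zero-mean Gaussian with covariance $\Sigma_\varepsilon=\Ex[\mathrm{Cov}((S,V)|U)]$, computed for the maximizer. This pair obeys the moment bounds, and $h(Y'_*)=h(Y'|U)$ by step 3. The Gaussian maximum entropy bounds give
\[
h(\hat S|U)\le h(\hat S_*),\qquad h(Y|\hat S,U)\le h(Y_*|\hat S_*),\qquad h(\hat S|Y,U)\le h(\hat S_*|Y_*).
\]
So the lemma's inequalities hold with $\hat S_*$ in place of $S_*$. Let $\varepsilon\to0$ along a sequence on which the bounded matrices $\Sigma_\varepsilon$ converge. Since $h(S|U)>-\infty$ for the given triple, the first inequality keeps the variance of $\hat S_*$ bounded away from zero. All three right-hand sides therefore converge, and the limiting pair proves the lemma. \hfill$\blacksquare$

\subsection{Special Cases}
We first specialize the bounds to the two messages intended for the destination, at finite $P_2$ and $Q$.

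\begin{corol}\label{cor:finite}
For non-causal CSI and all $P_2,Q>0$, every nonnegative tuple with $R_{12}=0$ and
\begin{equation}\label{eq:finite}
R_{13}+R_{23}\le-\frac12\log\Big(\frac{N}{P_1+N}+\frac{N_3}{P_2}\Big)
\end{equation}
lies in $\Cc(P_2,Q)$. Every tuple in $\Cc(P_2,Q)$ satisfies $R_{13}+R_{23}\le C(P_1/N)+\delta$.
\end{corol}
\begin{IEEEproof}
Take $\gamma=1$ and $\alpha=P_1/(P_1+N)$. The right-hand side of \eqref{eq:finite} is then $r(\tilde N)$, which we may assume is positive. In the scheme of Part 1, the destination decodes the index of $\vb a_i$, and the rule \eqref{eq:relay} does not use the relay's decoder. We can therefore let $\vb a_i$ carry $W_{13}$ and omit that decoder. The converse is in Part 2.
\end{IEEEproof}

\begin{corol}\label{cor:faces}
The limiting region $\Rc^*$ has the following sections.
\begin{enumerate}
\item At $R_{12}=0$, it is $R_{13}+R_{23}\le C(P_1/N_2+P_1/N_3)$.
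\item At $R_{23}=0$, it is the union over $\gamma\in[0,1]$ of the sets
\[
R_{12}\le C\Big(\frac{\gamma P_1}{\bar\gamma P_1+N_2}\Big),\qquad R_{13}\le C\Big(\frac{\bar\gamma P_1}{N}\Big).
\]
\item At the largest value $R_{12}=C(P_1/N_2)$, it is the segment
\[
R_{13}=0,\qquad 0\le R_{23}\le\frac12\log\frac{N_2^2+P_1N_2}{N_2^2+P_1N},
\]
whose upper endpoint is strictly positive.
\end{enumerate}
\end{corol}
\begin{IEEEproof}
Item 1 follows from Remark~\ref{mk:triangle}. In item 2 the sum constraint is redundant, because $r(N)>r(N_2)$, so $\alpha=\alpha_{N_2}$ is optimal. For item 3, suppose that $r(N_2)\to C(P_1/N_2)$ along a sequence of parameters. Then \eqref{eq:costa} forces $\gamma\to1$ and $\alpha\to P_1/(P_1+N_2)$. At these values $2^{-2r(t)}=(N_2^2+P_1t)/(P_1+N_2)^2$, and the constraints reduce to $R_{13}=0$ and $R_{23}\le r(N)-r(N_2)$.
\end{IEEEproof}

\begin{remark}
Item 3 has a simple explanation. The codewords of $W_{12}$ are spaced for the noise $N_2$, but after combining, the destination sees the smaller noise $N$. This leaves room between them. The source cannot use that room without disturbing the relay's decoder. The relay can, because its signal does not enter $Y_2$.
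\end{remark}

\begin{remark}\label{mk:cf}
On this channel, the CF region of \cite[Theorem 1]{AkhbMirAre10} satisfies $R_{13}+R_{23}\le C(P_1/N_3)+\delta$. This holds for every choice of auxiliary variables, Gaussian or not, that meets the power constraints and has finite mutual informations. In the notation of that theorem, let $A=(K_2,Q_2)$ and $A'=(T_1,A,X_2)$. Its factorization and its compression constraint give
\[
I(T_1;\hat Y_2|A,Y_3)\le I(Y_2,T_2;\hat Y_2|A,Y_3)\le I(Q_2;Y_3|K_2).
\]
Add its bounds $R_{13}\le I(T_1;\hat Y_2,Y_3|A)-I(T_1;S)$ and $R_{23}\le I(K_2;Y_3)$. Since $(A,X_2)$ is independent of $(T_1,S)$, we get
\begin{align*}
R_{13}+R_{23}&\le I(A';Y_3)-I(A';S)\\
&=h(Y_3)-h(S)+h(S|Y_3,A')-h(Y_3|S,A')\le\delta+h(X_1+Z_3)-h(Z_3),
\end{align*}
which proves the claim.
\end{remark}

\begin{remark}
Theorem~\ref{th:nc} extends to partial CSI at the source. Let the interference be $S+S_0$, where the source knows $S$, and $S_0$ is an independent i.i.d.\ $\Nc(0,Q_0)$ sequence known to no node. Absorbing $S_0$ into both noises leaves $G$ unchanged and replaces $Z$ by $Z+S_0$. The proofs then apply with the same $\theta$, and with each of $N_2$, $N_3$ and $N$ increased by the fixed amount $Q_0$.
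\end{remark}

\section{Gaussian SD-RCPM with Causal CSI}\label{sec:c}
The source in Section~\ref{sec:nc} precodes against later blocks of the interference. The next theorem shows that, in strong interference, the gain over the direct link requires knowledge of future states.

\begin{theorem}\label{th:c}
In the Gaussian SD-RCPM with causal CSI only at the source, every achievable tuple satisfies
\[
R_{13}+R_{23}\le C(P_1/N_3)+\delta .
\]
\end{theorem}
\begin{IEEEproof}
Let $\Pi_j=(W,S^{j-1},Z_2^{j-1},Z_3^{j-1})$. By causality, $\Pi_j$ determines $Y_3^{j-1}$ and $X_{2j}$. It is independent of $S_j$, and $(\Pi_j,S_j)$ determines $V_j$. Hence
\begin{align*}
h(Y_{3j}|W,Y_3^{j-1})&\ge h(V_j+Z_{3j}|\Pi_j)\\
&=h(S_j)+h(Z_{3j})-h(S_j|V_j+Z_{3j},\Pi_j)\\
&\ge h(S_j)+h(Z_{3j})-h(X_{1j}+Z_{3j})\ \ge\ h(S_j)-C(\Ex X_{1j}^2/N_3).
\end{align*}
Summing over $j$, and using \eqref{eq:maxent} and the concavity of $C$, gives $I(W;Y_3^n)\le n(C(P_1/N_3)+\delta)$. Fano's inequality completes the proof.
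\end{IEEEproof}

\begin{remark}
In the limit of Theorem~\ref{th:nc}, causality therefore lowers the largest value of $R_{13}+R_{23}$ by at least $C(P_1/N)-C(P_1/N_3)$. This loss is unbounded as $N_2\to0$. On the point-to-point dirty paper channel, the corresponding loss is at most $\frac12\log(\pi e/6)\approx0.25$ bit \cite{ErezShaZam}.
\end{remark}

\section{Numerical Example}\label{sec:ex}
Take $P_1=20$\,dB and $N_2=N_3=10$\,dB, as in the first power set of \cite{AkhbMirAre10}. Each link from the source has capacity $1.730$ bits, and the broadcast cut is $2.196$ bits. With the relay power $P_2=25$\,dB used there, \eqref{eq:finite} already gives $R_{13}+R_{23}\approx1.83$ for every $Q$.

For $P_2=40$\,dB and $Q=90$\,dB, Corollary~\ref{cor:finite} places the largest value of $R_{13}+R_{23}$ between $2.181$ and $2.202$. The lower value can be divided between the two messages in any proportion. By Remark~\ref{mk:cf} and Theorem~\ref{th:c}, neither the CF region nor any causal code exceeds $1.735$. The input description rate of \cite{ZaidShaPiaVan}, which concerns $R_{13}$ alone, is about $1.66$.

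The table lists three boundary points of $\Rc^*$, all with $\gamma=1$ and $R_{13}=0$.
\begin{center}
\begin{tabular}{c|ccc}
$\alpha$ & $R_{12}$ & $R_{23}$ & $\Rs$\\ \hline
$10/11$ & $1.730$ & $0.437$ & $2.167$\\
$20/21$ & $1.714$ & $0.483$ & $2.196$\\
$20/21$ & $0$ & $2.196$ & $2.196$
\end{tabular}
\end{center}
The first $0.437$ bit of the relay's message costs nothing in $R_{12}$. Beyond $0.483$ bit, the two rates trade one for one. The first point uses Costa's coefficient for the relay's noise $N_2$, and the other two use Costa's coefficient for the combined noise $N$.

\section{Conclusion}
We found the capacity region of the Gaussian SD-RCPM with a non-causally informed source in the limit $P_2\to\infty$, $Q/P_2\to\infty$. In this limit the source's broadcast cut bounds the sum of all three rates, and the relay's private message can use all of it. With causal CSI, the total rate into the destination is bounded by the direct link.

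The exact region at finite $P_2$, and its limit when $Q/P_2$ stays bounded, are not determined here. No finite relay power achieves all of $\Rc^*$, because the Gaussian RC falls strictly short of its cut-set bound even without interference \cite[Theorem 2]{ElgaGohNai}.

\end{document}
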